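# Parallel Paths Determine the Complexity of Inference with Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cooperative cut model consists of a structure graph and a submodular cost on its edges. Inference in these models is known to be hard on the worst graphs. We determine how hard it is on each graph. Let $\tau_\ell$ be the largest number of parallel paths with more than $\ell$ edges that the graph contains, as a minor, between its terminals. For every undirected graph and every fixed non-integer $\alpha>1$, the complexity of $\alpha$-approximate inference with a cost oracle is exponential in $\tau_{\lfloor\alpha\rfloor}$, up to polylogarithmic factors in the exponent. For directed graphs, the exponent lies between this number and its square. The same numbers characterize the graph classes that admit polylogarithmic factors in polynomial time. They also show that the approximation threshold of every minor-closed class is an integer or infinite.

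## 1. Introduction

Finding the most probable explanation (MPE) of a distribution $p(x)\propto\exp(-E(x))$ over binary variables means minimizing the energy $E$. For graphical models, the influence of the graph on this problem is well understood. Inference takes time exponential in the treewidth, and under complexity assumptions no other property of the graph can replace it (Chandrasekaran et al., 2008; see Marx, 2010, for constraint satisfaction).

Jegelka & Bilmes (2011) introduced models that allow approximate inference although their treewidth is arbitrary. The variables are nodes of a *structure graph* $\mathcal G=(\mathcal V,\mathcal E)$ with terminals $s,t$. An assignment defines an $(s,t)$-cut, and its energy is the cost of that cut under a nondecreasing submodular function $f$ on the edges. MPE becomes the *cooperative cut* problem

$$\min f(C)\quad\text{s.t. } C\subseteq\mathcal E\text{ meets every }(s,t)\text{-path in }\mathcal G. \tag{1}$$

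For $n$ nodes and $m$ edges, they give three incomparable approximation factors: $O(\sqrt m\log m)$, the length of the longest path, and the number of boundary nodes of the optimal cut. They also prove a lower bound of order $\sqrt{n/\log n}$ on one family of graphs, namely bundles of parallel paths (see also Jegelka & Bilmes, 2017).

Later work obtained better guarantees by restricting $f$, for example its curvature (Iyer et al., 2013) or the number of groups of coupled edges (Kohli et al., 2013). For label costs, factors $O(\sqrt m)$ and $O(n^{2/3})$ are known (Zhang et al., 2011; Tang & Zhang, 2012), and exact minimization is hard even at bounded pathwidth (Fellows et al., 2010).

These results leave open which structure graphs allow good inference for all costs, that is, what takes the place of treewidth. We show that the parallel paths of the known lower bound are the only obstruction. If a graph does not contain them as a minor, then every cost on it can be minimized approximately. The number of paths governs the running time, and their length governs the factor.

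### 1.1. Theta numbers

**Definition 1** (Theta). *A $(k,\ell)$-theta in $\mathcal G$ consists of disjoint node sets $S\ni s$, $T\ni t$ and $k$ paths from $S$ to $T$ such that*

1. *$s$ reaches every node of $S$ inside $S$, and every node of $T$ reaches $t$ inside $T$;*
2. *each path has at least $\ell$ inner nodes, none of them in $S\cup T$ or on another of the paths.*

*For $\ell\ge1$, the theta number $\tau_\ell$ is the largest such $k$. We let $\theta$ be the least $\ell$ with $\tau_\ell<\ell$.*

Clearly $\tau_1\ge\tau_2\ge\cdots$. Let $\Theta_{k,d}$ be the graph made of $k$ internally disjoint paths, each with $d$ edges, between two nodes. An undirected graph with $\tau_\ell\ge k$ has $\Theta_{k,\ell+1}$ as a minor.

As an example, a grid with two rows is outerplanar, so $\tau_1\le2$. In a grid with three rows and $N$ columns, put $s$ in the top row and $t$ in the bottom row. Cutting the middle row into segments shows $\tau_\ell\ge\lfloor N/\ell\rfloor$. Both grids have treewidth at most three.

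Our results are the following.

- **Constant factors** (Corollary 8). Fix a non-integer $\alpha>1$ and let $\tau=\tau_{\lfloor\alpha\rfloor}$. On every undirected graph, factor $\alpha$ is achievable in time $2^{O((\tau+1)\log^4n)}$, and it needs a number of queries to $f$ that is exponential in $\tau$. On directed graphs, the lower bound is the same and the exponent of the upper bound is quadratic in $\tau$.
- **Polynomial time** (Corollary 9). On every graph, directed or not, the best factor lies between $\Omega(\theta/\log n)$ and $\theta^3\log n$.
- **Minor-closed classes** (Corollary 10). Either the class is as hard as the known lower bound, or it has an integer threshold $d$. Factors above $d$ then take quasi-polynomial time, and factors below $d$ take $2^{\Omega(n)}$ queries.

The main contribution is the algorithms. The lower bound carries the construction of Jegelka & Bilmes (2011) over to minors.

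### 1.2. Preliminaries and notation

The graph $\mathcal G$ is simple, and either directed or undirected. Paths are simple and respect directions. Logarithms have base 2.

The cost $f$ is normalized, nondecreasing and submodular, and hence subadditive. It is given by a value oracle, and its values are integers with polynomially many bits. Let OPT be the optimum of (1). If $\mathrm{OPT}=0$, the edges of cost zero form an optimal cut, so our algorithms may assume $\mathrm{OPT}\ge1$.

Let $P_f=\{w\ge0: w(A)\le f(A)\ \forall A\subseteq\mathcal E\}$. For $x\in\mathbb R_+^{\mathcal E}$, the Lovász extension has the two forms (Edmonds, 1970; Lovász, 1983)

$$\tilde f(x)=\int_0^\infty f(\{e:x(e)\ge a\})\,da=\max_{w\in P_f}w\cdot x. \tag{2}$$

A maximizing $w$ can be computed in polynomial time. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Powers of vectors are coordinatewise too.

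We record what is known about an optimal cut as a set $I$ of *implications*. An implication is a pair of nodes $(u,v)$, read as "if $u$ is on the $s$ side, then so is $v$". It need not be an edge. Let $\Rightarrow$ be the reflexive and transitive closure of $I$. A *potential for $I$* is a vector $\pi\in[0,1]^{\mathcal V}$ with

$$\pi(s)=0,\qquad\pi(t)=1,\qquad\pi(v)\le\pi(u)\ \text{ whenever } u\Rightarrow v.$$

It gives an edge $e=(u,v)$ the length $x_\pi(e)=\max\{\pi(v)-\pi(u),0\}$, or $|\pi(v)-\pi(u)|$ if $\mathcal G$ is undirected.

Fix an optimal cut. Let $\pi^*$ be 0 on the nodes that $s$ reaches after its removal, and 1 elsewhere. Then $x_{\pi^*}$ is the indicator of a cut of cost OPT. We call $I$ *valid* if $\pi^*$ is a potential for $I$. A valid $I$ never has $s\Rightarrow t$.

For a labeling $\lambda:K\to\{0,1\}$ of some nodes, $I+\lambda$ is obtained by adding implications in both directions between $s$ and each node labeled 0, and between $t$ and each node labeled 1. Its potentials are the potentials for $I$ that agree with $\lambda$. If one exists, $\lambda$ is *feasible*.

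## 2. Algorithms

Fix an integer $\ell$ with $1\le\ell\le n$. Rounding a potential at threshold $1/\ell$ removes only short paths. We will show that a few such roundings, made at the right places, together remove all paths.

For node sets $L,R$, put

$$L^{\uparrow}=\{v: u\Rightarrow v\text{ for some }u\in L\},\qquad R^{\downarrow}=\{u: u\Rightarrow v\text{ for some }v\in R\}.$$

The pair $(L,R)$ is *open* if no $u\in L$ and $v\in R$ satisfy $u\Rightarrow v$, or equivalently if $L^\uparrow\cap R^\downarrow=\emptyset$. An edge set *blocks* $(L,R)$ if it meets every path from $L^\uparrow$ to $R^\downarrow$ with at most $\ell$ edges. To block $(L,R)$, it suffices to block $(\{u\},\{v\})$ for all $u\in L$, $v\in R$.

The first lemma is the threshold rounding of Iwata & Nagano (2009) and Jegelka & Bilmes (2011).

**Lemma 1.** *Let $\pi$ be a potential for $I$ with $\pi(u)=0$ and $\pi(v)=1$. Then $D_\pi=\{e:x_\pi(e)\ge1/\ell\}$ blocks $(\{u\},\{v\})$. If $\mathcal G$ is undirected and $\Rightarrow$ is symmetric, then $D_\pi$ also blocks $(\{v\},\{u\})$.*

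*Proof.* We have $\pi=0$ on $\{u\}^\uparrow$ and $\pi=1$ on $\{v\}^\downarrow$. A path between these sets has total length at least 1. If it has at most $\ell$ edges, one of them is in $D_\pi$. In the symmetric case, the two pairs define the same paths up to reversal. □

### 2.1. Bisection along small separators

Algorithm 1 is purely combinatorial. It keeps a region $U$ that every remaining $(s,t)$-path must cross, from $L$ to $R$. A *crossing* is a path in $\mathcal G-D$ from $L$ to $R$ whose inner nodes all lie in $U$.

Each round blocks $(L,R)$, finds a separator, and continues on its smaller side. Deleting heavy edges and then cutting the remaining long paths is an idea that Tang & Zhang (2012) use for label costs. Here the separator is chosen outside $L^\uparrow\cup R^\downarrow$, which leaves both of its sides open and so allows recursion on either one.

**Algorithm 1** Bisection

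```
Input: implications I without s ⇒ t; a routine that blocks open pairs
L = {s}, R = {t}, U = V \ {s,t}, D = ∅
loop
  add to D a set that blocks (L,R)
  W = U \ (L↑ ∪ R↓)
  Z = a smallest subset of W that meets all crossings
  if Z = ∅ then return D
  U_L = nodes of U\Z reachable from L in G−D through U\Z
  U_R = nodes of U\Z that reach R in G−D through U\Z
  if |U_L| ≤ |U_R| then (R,U) = (Z,U_L) else (L,U) = (Z,U_R)
end loop
```

**Lemma 2.** *In every round of Algorithm 1, $(L,R)$ is open, the set $Z$ exists and can be found in polynomial time, and $|Z|\le\tau_\ell$. The algorithm returns a cut after at most $1+\log n$ rounds.*

*Proof.* We maintain three invariants.

(a) The pair $(L,R)$ is open.

(b) Every $(s,t)$-path in $\mathcal G-D$ contains a crossing.

(c) There are sets $S\supseteq L\cup\{s\}$ and $T\supseteq R\cup\{t\}$ that satisfy condition 1 of Definition 1, with $S,U,T$ pairwise disjoint.

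They hold initially, and adding edges to $D$ preserves them. Consider a round after its blocking step.

*Every crossing has $\ell$ consecutive nodes in $W$.* Let $v$ be the first node of the crossing in $R^\downarrow$, and let $u$ be the last node before $v$ in $L^\uparrow$. Both exist by (a). The nodes between them lie in $W$. The subpath from $u$ to $v$ avoids $D$, so it has at least $\ell+1$ edges.

In particular, $W$ meets all crossings, and $Z$ exists. Give the nodes of $W$ capacity one and everything else infinite capacity. A maximum flow computation then finds $Z$, together with crossings $P_1,\dots,P_{|Z|}$ no two of which share a node of $W$.

*The separator is small.* The $P_i$ may intersect outside $W$, so they need not form a theta themselves. Let $J$ be the subgraph consisting of the $P_i$ and the subgraphs induced by $S$ and by $T$. A *run* is a maximal sequence of consecutive nodes of some $P_i$ that lie in $W$. It is *long* if it has at least $\ell$ nodes. In $J$, a node of a run is incident only to its two edges on $P_i$.

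Every $(s,t)$-path in $J$ has a subpath from $S$ to $T$ with no inner node in $S\cup T$. This subpath uses only edges of the $P_i$, so it is a crossing. It therefore has $\ell$ consecutive nodes in $W$, and these belong to one long run. Thus deleting all long runs separates $s$ from $t$ in $J$.

Let $\mathcal R$ be an inclusion-minimal set of long runs with this property. Each $P_i$ extends through $S$ and $T$ to an $(s,t)$-path in $J$, and so contains a run of $\mathcal R$. Hence $|\mathcal R|\ge|Z|$.

Delete the runs of $\mathcal R$ from $J$. Let $S'$ be the nodes that $s$ now reaches, and $T'$ the nodes that reach $t$. These sets are disjoint. By minimality, each run of $\mathcal R$ is met by an $(s,t)$-path in $J$ that meets no other run of $\mathcal R$. The nodes of the run have degree two, so this path traverses the whole run, entering from $S'$ and leaving to $T'$. The sets $S',T'$ and these traversals form an $(|\mathcal R|,\ell)$-theta. Therefore $|Z|\le|\mathcal R|\le\tau_\ell$.

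*The invariants persist.* The sets $U_L$ and $U_R$ are disjoint, since otherwise some crossing would avoid $Z$. Suppose the algorithm continues with $(L,Z)$ and $U_L$. The other case is symmetric.

Invariant (a) holds because $Z\cap L^\uparrow=\emptyset$. For (b), take the part of an old crossing up to its first node in $Z$. For (c), replace $T$ by $T\cup U_R\cup Z$. Every node of $U_R$ reaches $R$ through $U_R$. So does every $z\in Z$, because by minimality some crossing meets $Z$ only in $z$.

Finally, $|U|+1$ is at least halved from one round to the next. When $Z=\emptyset$, there is no crossing, and $D$ is a cut by (b). □

### 2.2. Approximation in polynomial time

If the optimal cut separates $u$ from $v$, then this pair is cheap to block. An expensive pair therefore reveals an implication. We start from the valid set

$$I_0=\{(v,s),\,(t,v):v\in\mathcal V\}.$$

Suppose $I\supseteq I_0$ and $u\not\Rightarrow v$. Then the labeling $\lambda_{uv}=(u\mapsto0,\,v\mapsto1)$ is feasible. Indeed, $\{u\}^\uparrow$ contains $s$ and contains neither $v$ nor $t$, so we may set $\pi=0$ on this set and $\pi=1$ elsewhere.

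**Theorem 3.** *Problem (1) can be approximated in deterministic polynomial time within the factor*

$$\min_{\ell\ge1}\ \ell\,(1+\tau_\ell^2\log n)\ \le\ \theta^3\log n.$$

*Proof.* Fix $\ell$ and set $I=I_0$. Repeat the following until $s\Rightarrow t$.

Run Algorithm 1. To block $(L,R)$, treat each pair $u\in L$, $v\in R$ separately: minimize $\tilde f(x_\pi)$ over the potentials for $I+\lambda_{uv}$, and add $D_\pi$ to $D$. By (2), this is a linear program with a polynomial-time separation oracle, so it can be solved in polynomial time (Grötschel et al., 1988). Record the resulting cut. Then add to $I$ the pair $(u,v)$ whose program had the largest value in this run.

Each repetition enlarges $\Rightarrow$, so there are at most $n^2$ of them. The final $I$ is not valid. Consider the repetition in which $I$ ceases to be valid. Its added pair has $\pi^*(u)=0$ and $\pi^*(v)=1$, so its program has value at most OPT. By the choice of this pair, the same holds for every program in that run.

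By (2), $f(D_\pi)\le\ell\tilde f(x_\pi)$. By Lemma 2, the run uses one pair in its first round and at most $\tau_\ell^2$ pairs in each later round. Subadditivity gives $f(D)\le\ell(1+\tau_\ell^2\log n)\,\mathrm{OPT}$.

We return the best recorded cut over all $\ell\le n$. Larger $\ell$ do not improve the bound, since $\tau_n=0$. The last inequality follows by taking $\ell=\theta$. □

### 2.3. Approximation with factor $(1+\varepsilon)\ell$

Theorem 3 pays for each potential separately. We now make the potentials nearly agree with one common solution, so that together they cost little more than one of them.

#### 2.3.1. A stable relaxation

Fix $p\in(1,2]$ and $\eta\in(0,1)$, and define

$$\Phi(x)=\tilde f(x^p).$$

The second form in (2) shows that $\Phi$ is convex, nondecreasing and homogeneous of degree $p$. It equals $f$ on indicator vectors. Applying submodularity to the level sets in the first form gives

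$$\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y). \tag{3}$$

Two minimizers of $\tilde f$ over a convex set may have nothing in common. For $p>1$, in contrast, a near-minimizer adds little cost to a minimizer.

**Lemma 4.** *Let $x$ minimize $\Phi$ over a convex set $\mathcal K\subseteq\mathbb R_+^{\mathcal E}$. Let $y_1,\dots,y_q\in\mathcal K$ satisfy $\Phi(y_i)\le\Phi(x)+\gamma_i$. Then*

$$\Phi\big(x\vee(1-\eta)y_1\vee\dots\vee(1-\eta)y_q\big)\le\Phi(x)+\frac{5}{(p-1)\eta}\sum_i\gamma_i.$$

*Proof.* Consider one $y=y_i$, and write $\gamma=\gamma_i$ and $y'=(1-\eta)y$. Let $z=(x+y)/2$, and choose $w\in P_f$ with $w\cdot z^p=\Phi(z)$. Since $z\in\mathcal K$,

$$w\cdot z^p\ge\Phi(x),\qquad w\cdot x^p\le\Phi(x),\qquad w\cdot y^p\le\Phi(x)+\gamma.$$

The vector $\Delta=(x^p+y^p)/2-z^p$ is nonnegative by convexity. It follows that

$$w\cdot\Delta\le\gamma/2,\qquad w\cdot y^p\ge2\,w\cdot z^p-w\cdot x^p\ge\Phi(y)-\gamma. \tag{4}$$

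Next we claim that

$$(y')^p-(x\wedge y')^p\le\frac{8}{(p-1)\eta}\,\Delta. \tag{5}$$

Consider an edge $e$, and let $a=x(e)$ and $b=y(e)$. If $a\ge(1-\eta)b$, the left side is zero. Otherwise $b-a>\eta b$, and the left side is at most

$$b^p-a^p\le p\,b^{p-1}(b-a)\le p\,b^{p-2}(b-a)^2/\eta.$$

On $(0,b]$, the second derivative of the $p$-th power is at least $p(p-1)b^{p-2}$. Hence $\Delta(e)\ge p(p-1)b^{p-2}(b-a)^2/8$, which proves (5).

Combining (4) and (5), we obtain

$$\begin{aligned}
\Phi(y')-\Phi(x\wedge y')&\le\Phi(y')-w\cdot(x\wedge y')^p\\
&\le(1-\eta)^p\big(\Phi(y)-w\cdot y^p\big)+\frac{8\,w\cdot\Delta}{(p-1)\eta}\ \le\ \frac{5\gamma}{(p-1)\eta}.
\end{aligned}$$

For any $x'\ge x$, inequality (3) and monotonicity give

$$\Phi(x'\vee y')-\Phi(x')\le\Phi(y')-\Phi(x\wedge y').$$

Adding the vectors $(1-\eta)y_i$ one at a time proves the lemma. □

#### 2.3.2. Questions

A *question* consists of a list of labelings, called *tests*, and a *default* set of implications. Each test $\lambda$ has a positive integer *weight* $g(\lambda)$. An *answer* is a feasible test $\lambda$ together with a potential for $I+\lambda$. We use one kind of question for each kind of graph.

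- **Directed graphs.** We start from $I=I_0$. A question is given by a pair with $u\not\Rightarrow v$. Its only test is $\lambda_{uv}$, of weight 1. Its default is $\{(u,v)\}$.
- **Undirected graphs.** We start from $I=\emptyset$. All added implications will be symmetric, so $\Rightarrow$ is an equivalence relation. A question is given by a node set $K$ that meets at least two equivalence classes. Its tests are the non-constant labelings of $K$. The weight of a test is the size of its smaller label class. The default is $K\times K$.

If $s\not\Rightarrow t$, every question has an answer. Section 2.2 showed this for directed graphs. For undirected graphs, any two distinct classes can be given different labels while the class of $s$ gets 0 and the class of $t$ gets 1.

Three further properties are immediate from the definition.

(Q1) Either $\pi^*$ agrees with one of the tests, or it satisfies the default.

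(Q2) Adding the default strictly enlarges $\Rightarrow$.

(Q3) There are at most $2n^g$ tests of weight $g$.

**Lemma 5.** *Let $s\not\Rightarrow t$, and let $(L,R)$ be open with $|L|,|R|\le k$. One can ask questions so that, whatever the answers, the union of their sets $D_\pi$ blocks $(L,R)$. The total weight of the answers is at most $\omega$, where $\omega=k^2$ for directed graphs and $\omega=2k\log(2k)$ for undirected graphs.*

*Proof.* In a directed graph, ask all pairs in $L\times R$ and apply Lemma 1.

In an undirected graph, start with the single part $L\cup R$. While some part $K$ meets both $L$ and $R$, ask $K$ and split it according to the answer. Such a $K$ is a question because $(L,R)$ is open. In the end, any $u\in L$ and $v\in R$ have received different labels in some answer, and Lemma 1 applies.

Charge the weight of an answer to the nodes of its smaller label class. Whenever a node is charged, its part is at least halved. Thus each of the at most $2k$ nodes is charged at most $\log(2k)$ times. □

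#### 2.3.3. Approximation factor

Let $\varepsilon\in(0,1]$ be rational, and let $k\ge\max\{1,\tau_\ell\}$. By Lemmas 2 and 5, the answers in one run of Algorithm 1 have total weight at most $\Gamma=\omega(1+\log n)$. Set

$$\eta=\frac{\varepsilon}{10},\qquad p=1+\frac{\eta}{\lceil\log(2\ell)\rceil},\qquad B=\Big\lceil\frac{10\,\Gamma}{(p-1)\eta^2}\Big\rceil.$$

Let $\varphi(I)$ be the minimum of $\Phi(x_\pi)$ over the potentials for $I$. It is nondecreasing in $I$, and $\varphi(I)\le\mathrm{OPT}$ if $I$ is valid.

The objective is convex and Lipschitz in $\pi$, and the potentials form an explicit polytope. The ellipsoid method (Grötschel et al., 1988) therefore finds in polynomial time a potential $\pi$ and a number $\hat\varphi(I)$ with

$$\Phi(x_\pi)\le\hat\varphi(I)\le\varphi(I)+\frac1{2B}. \tag{6}$$

The *price* of a feasible test $\lambda$ is $\big(\hat\varphi(I+\lambda)-\hat\varphi(I)\big)/g(\lambda)$.

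Algorithm 2 branches on the question with the most expensive answer. Conditioning until a bounded quantity stops changing is familiar from correlation rounding (Barak et al., 2011). Here the weights make the increase of $\varphi$ proportional to the number of bits guessed, up to a logarithmic factor.

**Algorithm 2** Search$(I,b)$

```
if s ⇒ t then return
run Algorithm 1, blocking as in Lemma 5, and record the cut;
  answer each question by a feasible test of least price,
  with the potential computed for it in (6)
Q = a question of this run whose answer had the highest price
Search(I ∪ default of Q, b)
for each feasible test λ of Q with g(λ) < b do
  Search(I + λ, b − g(λ))
end for
```

We call it with the initial $I$ and budget $b=B$, and return the cheapest recorded cut.

**Theorem 6.** *For every $\ell\le n$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds a cut of cost at most $(1+\varepsilon)\,\ell\cdot\mathrm{OPT}$. With $k=\max\{1,\tau_\ell\}$, its running time is*

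$$\begin{aligned}
&\exp\big(O(\varepsilon^{-3}\,k\log(2k)\log(2\ell)\log^2n)\big)&&\text{on undirected graphs,}\\
&\exp\big(O(\varepsilon^{-3}\,k^2\log(2\ell)\log^2n)\big)&&\text{on directed graphs.}
\end{aligned}$$

*The algorithm does not need to know $\tau_\ell$.*

*Proof. Running time.* Let $N(b)$ be the largest number of calls generated by a call with budget $b$, counting that call. By (Q2), a chain of default calls has at most $n^2$ members. With (Q3), this gives

$$N(b)\le n^2\Big(1+\sum_{g=1}^{b-1}2n^gN(b-g)\Big).$$

Since $n\ge2$, induction yields $N(b)\le n^{5b}$. One call asks at most $\Gamma$ questions with at most $2^{2k}$ tests each. The total time is thus $n^{O(B)}$, which is the stated bound.

*Some call has only cheap answers.* We follow a path in the recursion on which

$$I\text{ is valid}\qquad\text{and}\qquad\varphi(I)\ge(1-b/B)\,\mathrm{OPT}. \tag{7}$$

The first call satisfies (7). Any call that satisfies (7) has $s\not\Rightarrow t$, so it records a cut and selects a question $Q$. By (Q1), one of three cases occurs.

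1. $\pi^*$ satisfies the default of $Q$. Then the default call satisfies (7), and we move to it.
2. $\pi^*$ agrees with a test $\lambda$ of weight $g$, and $\varphi(I+\lambda)>\varphi(I)+g\,\mathrm{OPT}/B$. Then $I+\lambda$ is valid, so
$$\mathrm{OPT}\ge\varphi(I+\lambda)>\big(1-(b-g)/B\big)\,\mathrm{OPT}.$$
Hence $g<b$. The call for $\lambda$ is made and satisfies (7), and we move to it.
3. $\pi^*$ agrees with a test $\lambda$ of weight $g$, and $\varphi(I+\lambda)\le\varphi(I)+g\,\mathrm{OPT}/B$. We stop.

The recursion is finite, so we reach case 3. There $\lambda$ is feasible, and by (6) its price is at most $\mathrm{OPT}/B+1/(2B)$. The answer to $Q$ is no more expensive than $\lambda$, and no answer in this run is more expensive than the answer to $Q$.

Let $y_1,\dots,y_q$ be the vectors $x_\pi$ of the answers in this run, and let $g_1,\dots,g_q$ be their weights. Using (6), $g_i\ge1$ and $\mathrm{OPT}\ge1$, we get

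$$\Phi(y_i)\le\hat\varphi(I)+g_i\Big(\frac{\mathrm{OPT}}B+\frac1{2B}\Big)\le\varphi(I)+\frac{2g_i\,\mathrm{OPT}}{B}.$$

*The cut of this call is cheap.* Let $\mathcal K$ be the set of vectors that dominate $x_\pi$ for some potential $\pi$ for $I$. It is convex and contains all $y_i$. The minimum of $\Phi$ on $\mathcal K$ is $\varphi(I)\le\mathrm{OPT}$.

The recorded cut is $D=\bigcup_i\{e:y_i(e)\ge1/\ell\}$. On $D$, the vector $\bigvee_i(1-\eta)y_i$ is at least $(1-\eta)/\ell$. Lemma 4 gives

$$\Big(\frac{1-\eta}{\ell}\Big)^p f(D)\le\mathrm{OPT}+\frac{5}{(p-1)\eta}\cdot\frac{2\Gamma\,\mathrm{OPT}}{B}\le(1+\eta)\,\mathrm{OPT}.$$

Since $\ell^{p-1}\le2^\eta$ and $p\le2$,

$$f(D)\le\frac{2^\eta(1+\eta)}{(1-\eta)^2}\,\ell\cdot\mathrm{OPT}\le e^{4\eta}\,\ell\cdot\mathrm{OPT}\le(1+\varepsilon)\,\ell\cdot\mathrm{OPT}.$$

*Unknown $\tau_\ell$.* The proof uses $k$ only as a bound on the separators that actually occur. We try $k=1,2,4,\dots$ and abandon a trial as soon as some $Z$ has more than $k$ nodes. By Lemma 2, a trial with $k\le2\max\{1,\tau_\ell\}$ runs to completion. □

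### 2.4. Discussion

If $\ell$ is the length of the longest $(s,t)$-path, then $\tau_\ell=0$, and Theorem 3 gives the longest-path bound of Jegelka & Bilmes (2011). Theorem 6 replaces the longest path by the longest length that occurs many times in parallel. Neither algorithm searches for a minor or a tree decomposition. Both apply in particular to weighted label cuts.

Three finer questions remain open. For constant $\ell$, $\tau_\ell$ and $\varepsilon$, Theorem 6 takes time $n^{O(\log n)}$, and in polynomial time we obtain only the factor $O(\log n)$. For directed graphs, we do not know whether the square in the exponent is needed. Finally, we do not determine the complexity of factors that are exactly integers.

## 3. Hardness

We now show that a theta makes any graph that contains it hard. The two cost functions below are those of Jegelka & Bilmes (2011), who build on Goemans et al. (2009) and Svitkina & Fleischer (2008). We add an additive term that confines cheap cuts to the theta. The bound counts oracle queries and needs no complexity assumption.

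**Theorem 7.** *Fix any graph $\mathcal G$ with terminals, $\ell\ge1$ and $\varepsilon\in(0,1]$. Suppose a randomized algorithm makes at most $q$ queries and, for every cost on $\mathcal G$, achieves a factor $\alpha<(\ell+1)/(1+\varepsilon)$ with probability at least $1/2$. Then*

$$q+1\ge\frac12\exp\Big(\frac{\varepsilon^2\tau_\ell}{3(\ell+1)}\Big).$$

*Proof.* Let $k=\tau_\ell$ and $d=\ell+1$. We may assume $k\ge1$. Take a $(k,\ell)$-theta, and let $F$ consist of $d$ edges from each of its paths. Let $M$ consist of the other edges of these paths and all edges inside $S$ or inside $T$.

Form a hidden set $H\subseteq F$ by choosing one edge from each path, uniformly and independently. With $\beta=\lfloor(1+\varepsilon)k/d\rfloor$, define

$$\begin{aligned}
f_0(A)&=k\,|A\cap M|+\min\{|A\cap F|,\,k\},\\
f_H(A)&=k\,|A\cap M|+\min\big\{|(A\cap F)\setminus H|+\min\{|A\cap H|,\beta\},\ k\big\}.
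\end{aligned}$$

Both functions are normalized, nondecreasing and submodular, and $f_H\le f_0$.

A cut that avoids $M$ must contain an edge of $F$ from every path. Hence every cut has $f_0$-cost at least $k$. On the other hand, $H$ together with all edges outside $F\cup M$ is a cut, and its $f_H$-cost is at most $\beta$.

Fix a set $A$, and choose $A'\subseteq A\cap F$ of size $\min\{|A\cap F|,k\}$. If $|A'\cap H|\le\beta$, then $f_H(A')=|A'|$, and monotonicity gives $f_H(A)=f_0(A)$. The variable $|A'\cap H|$ is a sum of independent indicators with mean at most $k/d$. The Chernoff bound yields

$$\Pr\big[f_H(A)\ne f_0(A)\big]\le\rho:=\exp\big(-\varepsilon^2k/(3d)\big).$$

Now fix the random bits of the algorithm and run it on $f_0$. Its queries and its output are at most $q+1$ sets that do not depend on $H$. With probability at least $1-(q+1)\rho$, the function $f_H$ agrees with $f_0$ on all of them.

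In that event, the run on $f_H$ is identical. Its output is either not a cut or has cost at least $k>\alpha\beta$, so the algorithm fails. Averaging over the random bits gives $(q+1)\rho\ge1/2$. □

Theorem 7 and the algorithms of Section 2 together give the three characterizations.

**Corollary 8.** *Fix a non-integer $\alpha>1$. There are constants $c,C>0$ such that the following holds for every graph, with $\tau=\tau_{\lfloor\alpha\rfloor}$. Factor $\alpha$ needs at least $2^{c\tau-1}-1$ queries. It can be achieved in time $2^{C(\tau+1)\log^4n}$ if the graph is undirected, and in time $2^{C(\tau+1)^2\log^2n}$ if it is directed.*

*Proof.* Let $\ell=\lfloor\alpha\rfloor$, and choose $\varepsilon$ with $(1+\varepsilon)\ell\le\alpha<(\ell+1)/(1+\varepsilon)$. Apply Theorem 7 with $\ell$, and Theorem 6 with $\min\{\ell,n\}$. □

**Corollary 9.** *On every graph, factor $\theta^3\log n$ is achievable in polynomial time, and any algorithm with at most $n^c$ queries, $c\ge1$, has factor $\Omega(\theta/(c\log n))$. Hence an arbitrary class of directed or undirected graphs with terminals admits a polylogarithmic factor in polynomial time if and only if $\theta$ is polylogarithmic on the class. The same holds with $n^{o(1)}$ in place of polylogarithmic.*

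*Proof.* The upper bound is Theorem 3. For the lower bound, let $d=\lfloor\theta/(6(c+3)\ln n)\rfloor$. If $d<2$, the claim holds because every factor is at least 1.

Otherwise $2\le d\le\theta$, and $\tau_{d-1}\ge\tau_{\theta-1}\ge\theta-1\ge\theta/2$. Apply Theorem 7 with $\ell=d-1$ and $\varepsilon=1$. A factor below $d/2$ needs at least $n^{c+3}/2-1>n^c$ queries. □

For the last result, let $\mathcal M$ be a minor-closed class of undirected graphs, in which any two nodes may be the terminals. Let $d(\mathcal M)$ be the supremum of all $d\ge2$ such that $\Theta_{k,d}\in\mathcal M$ for every $k$. If there is no such $d$, let $d(\mathcal M)=1$.

**Corollary 10.** *Let $d=d(\mathcal M)$.*

1. *If $d<\infty$, then every constant factor above $d$ is achievable on $\mathcal M$ in time $n^{O(\log n)}$, and factor $O(\log n)$ is achievable in polynomial time. Every constant factor in $[1,d)$ needs $2^{\Omega(n)}$ queries.*
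2. *If $d=\infty$, then every polynomial-time algorithm has factor $\Omega(\sqrt{n/\log n})$ on $\mathcal M$. If $\mathcal M$ excludes some graph, this is tight up to logarithmic factors.*

*Proof.* If $d<\infty$, then $\Theta_{k_0,d+1}\notin\mathcal M$ for some $k_0$. All graphs in $\mathcal M$ then have $\tau_d<k_0$, and Theorems 6 and 3 give the algorithms. For $d\ge2$, the graph $\Theta_{k,d}\in\mathcal M$ has $k(d-1)+2$ nodes and $\tau_{d-1}=k$. Theorem 7 gives the lower bound.

If $d=\infty$, then $\mathcal M$ contains $\Theta_{k,d'}$ for all $k$ and $d'\ge2$. Against $n^c$ queries, take $k=\lceil c'd'\log d'\rceil$ with a large constant $c'$ depending on $c$. Theorem 7 with $\varepsilon=1$ excludes all factors below $d'/2=\Omega(\sqrt{n/\log n})$. Graphs that exclude a fixed minor have $m=O(n)$ (Mader, 1967), so the factor $O(\sqrt m\log m)$ of Jegelka & Bilmes (2011) is $O(\sqrt n\log n)$ on them. □

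Every positive integer occurs as a threshold: the graphs with no cycle longer than $2d$ have $d(\mathcal M)=d$. The minor-closed classes with a quasi-polynomial approximation scheme are exactly those that exclude some $K_{2,k}$.
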